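\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Local approximation MCMC on random slices:\\ derivative-free inference in any dimension with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

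\begin{document}
\maketitle

\begin{abstract}
Local approximation MCMC lowers the cost of Bayesian inference with an expensive black-box model by fitting polynomials to nearby model runs. Even a linear fit takes more runs than there are parameters, while the guarantees for dimension-independent derivative-free samplers degrade polynomially as the noise level $\sigma$ decreases. We remove both limitations by building the approximation on a random sphere spanned by prior draws. The resulting chain is exact for every model. For a Gaussian prior and a twice differentiable model with nondegenerate Jacobian, it samples the posterior whenever the tempered Langevin diffusions mix. The number of model runs is \emph{independent of the parameter dimension}, polynomial in the number of observations, and \emph{polylogarithmic in $1/\sigma$}. No convexity, analyticity or adjoint is needed. Without nondegeneracy, local polynomials of degree $p$ give a cost of order $\sigma^{-2/p}$. Finally, we determine the dimension-free cost when no mixing is assumed. It is $\exp(\sigma^{-2/(s+1)+o(1)})$ for models of Gaussian Sobolev smoothness $s$, and $\exp(\Theta(\log^2(1/\sigma)))$ for models with geometrically decaying Hermite expansions. Errors are measured in total variation, on average over data drawn from the model.
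\end{abstract}

\section{Introduction}

In many inverse problems the forward model is a solver that can be run but not differentiated, and the number of runs decides whether Markov chain Monte Carlo (MCMC) is feasible. Conrad, Davis, Marzouk, Pillai and Smith \cite{CDMPS}, building on \cite{CMPS}, reduce this number by fitting local polynomial approximations during sampling. They share model runs among parallel workers and use derivatives of the approximation in the proposal. Convergence rates were later obtained in \cite{DMSP}. The method is confined to few parameters, however. A local quadratic in $d$ variables needs about $d^2/2$ runs, and the friction field in the ice stream example of \cite{CDMPS} is truncated to twelve modes. In the problem one would like to solve, the unknown is a function, so $d$ is arbitrarily large, and the data are precise, so the noise level $\sigma$ is small.

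Existing methods handle these difficulties one at a time. The preconditioned Crank--Nicolson sampler has a spectral gap independent of $d$ \cite{HSV}, but the explicit bound on that gap scales like $\sigma^2$ \cite{ALPW24}. Derivative-free proximal samplers are also dimension-free \cite{GLL,Vence}. Their cost is the squared Lipschitz constant of the log-likelihood, which is at least of order $\sigma^{-2}$ here. Proposals that follow the posterior geometry \cite{CLM,RS,AGT} are designed for informative data, but they use Jacobians, and a black-box Jacobian costs $d$ runs. Finite differences on random subspaces \cite{PZ} spread a $d$-dependent cost over processors. Gradient-free dimension reduction \cite{Polette,WJLL} learns the directions informed by the data, which in general also takes of order $d$ runs. We know of no published guarantee for finitely smooth black-box models that is both independent of $d$ and subpolynomial in $1/\sigma$.

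This paper proves such guarantees. First, we construct an exact kernel that fits its local approximation on a random sphere, whose dimension depends only on the number $n$ of observations and on logarithmic factors. We show that restricting to the sphere costs essentially a factor of two in mixing (Theorem~\ref{thm:comp}).

Second, we bound the total cost of sampling, starting from a prior draw. A finite-difference Gauss--Newton proposal needs only $\mathrm{poly}(n,\log(1/\sigma))$ model runs when the model is $C^2$ with nondegenerate Jacobian and the Langevin diffusions of the tempered posteriors mix (Theorem~\ref{thm:main}). This is our main result. Local polynomials of degree $p$ dispense with nondegeneracy, at a cost of order $\sigma^{-2/p}$ (Theorem~\ref{thm:poly}).

Finally, we drop the mixing assumption and determine the least possible number of model runs, over all algorithms, for classes of smooth models (Theorem~\ref{thm:minimax}). Two parallel batches of runs attain it, up to a constant or logarithmic factor in the exponent.

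Several ingredients come from earlier work. The outer step of the kernel is the proximal sampler \cite{LST,CCSW}. The sphere generalizes the ellipse of \cite{MAM}; higher-dimensional random search spheres appear in \cite{ME}, and the same restriction map is used for polynomials in \cite{GKR}. Klartag and Regev \cite{KR} used hypercontractivity to show that random subspaces sample very small sets accurately, and Lemma~\ref{lem:slice} is a Gaussian relative of their theorem. Solving for normal coordinates given tangential ones is standard in manifold MCMC \cite{ZHG,AGT}, and we compare chains through weak Poincar\'e inequalities as in \cite{RW,ALPW22}.

Section~\ref{sec:review} fixes the setting, and Section~\ref{sec:slice} introduces the kernel. Section~\ref{sec:proposal} describes the two proposals and bounds their cost. Section~\ref{sec:minimax} treats the problem without mixing assumptions. The appendices contain the complete algorithm and the proofs.

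\section{Setting and review of local approximations}\label{sec:review}

The parameter $\theta\in\R^d$ has prior $\gamma=\mathcal N(0,I)$. For a Gaussian random field, $\theta$ is the vector of Karhunen--Lo\`eve coefficients. The forward model $\f:\R^d\to\R^n$ is continuous, and
\begin{equation}\label{eq:model}
\dd=\f(\theta^\dagger)+\sigma\eta,\qquad \theta^\dagger\sim\gamma,\quad \eta\sim\mathcal N(0,I)\ \text{ independent}.
\end{equation}
The posterior is $\pi(d\theta)\propto\exp(-|\f(\theta)-\dd|^2/2\sigma^2)\,\gamma(d\theta)$, where $|\cdot|$ is the Euclidean norm. We choose units so that $\E|\f(\theta^\dagger)-\E\f(\theta^\dagger)|^2\le1$ and $0<\sigma\le1$.

An algorithm receives $\dd$, evaluates $\f$ at points of its choice, and returns $X\in\R^d$. Its \emph{cost} is the number of evaluations. Its \emph{error} is
\[
\E\,\|\mathcal L(X\mid\dd)-\pi\|_{\TV},
\]
where $\dd$ is drawn from \eqref{eq:model}.

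The samplers of \cite{CMPS,CDMPS,DMSP} replace $\f$ near the current state by a polynomial in all $d$ variables, fitted to the nearest stored runs. No such approximation can be accurate at a cost independent of $d$. Take $\f(\theta)=a^\top\theta$ with $a\sim\mathcal N(0,I/d)$. After $N$ adaptive evaluations, the component of $a$ in a subspace of dimension $d-N$ still has its prior law. So with $o(d)$ runs one cannot approximate the model, its gradient, or the posterior mode. A dimension-free sampler has to work without learning any of these.

\section{Local approximations on random slices}\label{sec:slice}

Fix a step size $h\in(0,1]$ and an integer $k\ge2$, and let $\nu$ be the uniform law on $S^{k-1}$. Given $y\in\R^d$ and $\Xi\in\R^{d\times k}$, put
\[
\theta(u)=\sqrt{1-h}\,y+\sqrt h\,\Xi u,\qquad \g(u)=\f(\theta(u)),\qquad \mu(du)\propto e^{-|\g(u)-\dd|^2/2\sigma^2}\nu(du).
\]
We call $\theta(S^{k-1})$ a \emph{slice}. Algorithm~\ref{alg:step} draws a random slice through the current state and approximates the $k$-variable function $\g$. It turns the approximation into an independence proposal $q$ for $\mu$. We require $\nu\ll q$ and write $\varrho=d\mu/dq$. Any mass that $q$ places off the sphere has $\varrho=0$.

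\begin{algorithm}[ht]
\caption{One step of the slice kernel $K$, from the state $\theta$}\label{alg:step}
\begin{algorithmic}[1]
\State Draw $\zeta\sim\gamma$. Set $y=\sqrt{1-h}\,\theta+\sqrt h\,\zeta$ and $x=\sqrt h\,\theta-\sqrt{1-h}\,\zeta$.
\State Draw $u\sim\nu$ and a standard Gaussian $G\in\R^{d\times k}$. Set $\Xi=xu^\top+G(I-uu^\top)$, so that $\theta(u)=\theta$.
\State Build $q$ from $\dd$, evaluations of $\g$ and fresh randomness, without looking at $u$.
\State Draw $u_1,\dots,u_M\sim q$ independently. Compute $\varrho$, up to a constant, at these points and at $u$.
\State Set $u'=u$. For $i=1,\dots,M$, replace $u'$ by $u_i$ with probability $\min(1,\varrho(u_i)/\varrho(u'))$.
\State \textbf{return} $\theta(u')$.
\end{algorithmic}
\end{algorithm}

The $M$ proposals share one approximation and can be evaluated in parallel.

\subsection{Convergence of the slice algorithm}

The benchmark is the ideal kernel $P_h$, which draws $y$ as in Line 1 and then resamples $\theta$ from its full $d$-dimensional conditional law given $y$ and $\dd$. For a $\pi$-reversible kernel $P$, write $\cE_P(\varphi)=\int\varphi\,(\varphi-P\varphi)\,d\pi$.

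By the \emph{stationary law} we mean the joint law of all variables in Algorithm~\ref{alg:step} when $\dd$ comes from \eqref{eq:model} and $\theta=\theta^\dagger$. The quality of the proposal enters only through
\[
b(W)=\P(\varrho(u)>W)\quad\text{under the stationary law}.
\]
For $0<\delta\le1/e$ and a large absolute constant $C_0$, set
\begin{equation}\label{eq:par}
D=2n\log\frac{e}{\sigma\delta},\qquad k=\lceil C_0D^2\log(1/\delta)\rceil,\qquad M=2\lceil15\log(1/\delta)\rceil .
\end{equation}

\begin{thm}[Exactness and comparison]\label{thm:comp}
Use the parameters \eqref{eq:par}.
\begin{enumerate}
\item[(a)] For every $\f$ and $\dd$, the kernel $K$ is $\pi$-reversible and positive semidefinite. The chain converges to $\pi$ in total variation from every initial law with a density.
\item[(b)] There is $\Delta(\dd)\ge0$ with $\E\Delta(\dd)\le6\delta+b(15)$ such that
\[
\cE_K(\varphi)\ge\tfrac12\,\cE_{P_h}(\varphi)-\Delta(\dd)\qquad\text{for all measurable }\varphi:\R^d\to[0,1].
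\]
\end{enumerate}
\end{thm}

The theorem uses no smoothness. Its reason is that $n$ observations carry at most about $D$ nats of information, however large $d$ is, and a slice of dimension about $D^2$ represents every set of prior mass $e^{-D}$ fairly.

\section{Building the proposal from the approximation}\label{sec:proposal}

\subsection{A finite-difference Gauss--Newton proposal}

Let $A\in\R^{n\times k}$ have columns $\sqrt k\,(\g(e_i/\sqrt k)-\g(0))$. Let $V\subset\R^k$ be an $n$-dimensional subspace containing the rows of $A$. Write points of the sphere as
\[
u(w,v)=w+\sqrt{1-|w|^2}\,v,\qquad w\in V,\ |w|<1,\qquad v\in V^\perp,\ |v|=1 .
\]
On $V$ define $H=kI+A^\top A/\sigma^2$. This is the analogue, on the slice, of the manifold MALA metric used in \cite{CDMPS}. Given $v$, iterate
\begin{equation}\label{eq:gn}
w_0=0,\qquad w_{j+1}=\sigma^{-2}H^{-1}A^\top\big(\dd-\g(u(w_j,v))+Aw_j\big)
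\end{equation}
up to $j_*=2+\lceil\log(1/\sigma\delta)\rceil$, and put $\hat w(v)=w_{j_*}$. If an iterate leaves the open unit ball, put $\hat w(v)=0$. The proposal $q$ draws $v$ uniformly and then $w\sim\mathcal N(\hat w(v),H^{-1})$.

Under $\nu$, the vector $v$ is uniform and independent of $w$, and $w$ has density proportional to $(1-|w|^2)^{(k-n-2)/2}$. Hence, with $|w|_H^2=w^\top Hw$,
\begin{equation}\label{eq:weight}
\varrho\propto(1-|w|^2)_+^{(k-n-2)/2}\exp\Big(-\frac{|\g(u(w,v))-\dd|^2}{2\sigma^2}+\frac{|w-\hat w(v)|_H^2}{2}\Big).
\end{equation}
This formula involves no derivative of $\f$, so neither finite differencing nor early stopping biases the chain. One step of $K$ costs $O(k)$ runs, in $O(j_*)$ parallel batches.

To measure nonlinearity, fix any seminorm $\|\cdot\|$ on $\R^d$ with $\int\|\theta\|^2d\gamma\le1$. A typical choice is a multiple of the supremum norm of the field with coefficients $\theta$. The algorithm need not know it. Define
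\[
\Gamma(\theta)=\max\bigg(1,\ \frac{\sup\{|\nabla^2\f(\theta')[a,a']| : \|\theta'-\theta\|\le1,\ \|a\|\le1,\ \|a'\|\le1\}}{s_{n}(\nabla\f(\theta))}\bigg),
\]
where $s_n$ is the $n$th singular value, and $\Gamma=\infty$ if $s_n=0$. Note that $\Gamma$ does not involve $\sigma$.

\begin{prop}\label{prop:gn}
Let $\f\in C^2$ and $\Gamma_0\ge1$. With the parameters \eqref{eq:par} and $h=10^{-6}\Gamma_0^{-2}k^{-3}$, the Gauss--Newton proposal satisfies $b(15)\le\gamma(\Gamma>\Gamma_0)+4\delta$.
\end{prop}

\subsection{A local polynomial proposal}

Fix a degree $p\ge1$ and let $m=\binom{k+p}{p}$. Evaluate $\g$ at $\lceil7m\log(m/\delta)\rceil$ independent points from $\nu$, and let $\tilde\g$ be a least squares polynomial of degree $p$. The proposal is the surrogate posterior $q(du)\propto\exp(-|\tilde\g(u)-\dd|^2/2\sigma^2)\,\nu(du)$.

Write $\f=\sum_j\f_j$ for the Hermite expansion by total degree, and $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm.

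\begin{prop}\label{prop:poly}
For all $k\ge2$, $h\in(0,1]$ and $W>e$, the polynomial proposal satisfies
\[
b(W)\le\delta+\frac{3E_{h,p}}{2\sigma^2(\log W-1)},\qquad E_{h,p}=\sum_j\|\f_j\|_\gamma^2\;\P(\mathrm{Bin}(j,h)>p).
\]
Moreover $E_{h,p}\le h^{p+1}\int\|\nabla^{p+1}\f\|_{\mathrm{HS}}^2\,d\gamma$.
\end{prop}

\subsection{Convergence analysis}

To start from a prior draw, we temper by adding noise to the data. Fix $\epsilon\in(0,1/2]$, and put
\begin{equation}\label{eq:ladder}
\sigma_j^2=\sigma^2\Big(1+\frac1{16n}\Big)^j,\qquad \dd_0=\dd,\qquad \dd_{j+1}=\dd_j+\sqrt{\sigma_{j+1}^2-\sigma_j^2}\;\eta_j,
\end{equation}
with independent standard Gaussian $\eta_j$. Let $\pi_j$ be the posterior for data $\dd_j$ and noise level $\sigma_j$. Let $J=O(n\log(1/\sigma\epsilon))$ be the first index with $\sigma_J\ge1/\epsilon$, and set $\tau=(\epsilon/6J)^4$.

\begin{defn}[Mixing assumption]\label{def:mix}
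There is $\kappa\ge1$ such that, with probability at least $1-\epsilon$, every $\pi_j$ with $j<J$ satisfies
\begin{equation}\label{eq:wpi}
\Var_{\pi_j}(\varphi)\le\kappa\int|\nabla\varphi|^2d\pi_j+\tau\qquad\text{for all smooth }\varphi:\R^d\to[0,1].
\end{equation}
\end{defn}

Inequality \eqref{eq:wpi} holds whenever the continuous-time Langevin diffusion for $\pi_j$ reduces the variance of every such $\varphi$ to $\tau$ by time $\kappa/2$. It is weaker than a Poincar\'e inequality, since it tolerates spurious modes of negligible mass.

Below, $\tilde O$ hides constants depending on $\alpha$ or $p$, and powers of the logarithms of $1/\sigma$, $1/\epsilon$ and the displayed parameters. Nothing hidden depends on $d$.

\begin{thm}[Cost with the Gauss--Newton proposal]\label{thm:main}
Let the mixing assumption hold. Suppose that $\f\in C^2$ and $\|\Gamma\|_{L^\alpha(\gamma)}\le\bar\Gamma$ for some $\alpha\in(2,\infty]$. Then Algorithm~\ref{alg:full} with the Gauss--Newton proposal has error at most $2\epsilon$ and cost
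\[
\tilde O\Big(\kappa\bar\Gamma^2n^9\,\big(\kappa\bar\Gamma^2n^{10}/\epsilon^4\big)^{2/(\alpha-2)}\Big).
\]
For $\alpha=\infty$ this is $\tilde O(\kappa\bar\Gamma^2n^9)$. The algorithm uses $\tilde O(dn^2)$ arithmetic operations per model run.
\end{thm}

\begin{thm}[Cost with local polynomials]\label{thm:poly}
Let the mixing assumption hold. Suppose that $\int\|\nabla^{p+1}\f\|_{\mathrm{HS}}^2\,d\gamma\le B^2$ for some $p\ge1$ and $B\ge1$. Then Algorithm~\ref{alg:full} with the polynomial proposal has error at most $2\epsilon$ and cost
\[
\tilde O\Big(\kappa\,n^{2p+1}\big(\kappa B^2n^4/\sigma^2\epsilon^4\big)^{1/p}\Big).
\]
\end{thm}

If all derivatives are square integrable, the second bound is $\sigma^{-o(1)}$ for fixed $n$, $\kappa$ and $\epsilon$, whatever the rank of the Jacobian. It counts model runs only. Drawing from the surrogate posterior needs no runs and does not involve $d$, but we do not bound the time it takes.

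\begin{remark}[Are the assumptions free of $d$ and $\sigma$?]
For independent $\xi_i\sim\gamma$ we have $\|\nabla^{p+1}\f\|_{\mathrm{HS}}^2=\E|\nabla^{p+1}\f[\xi_1,\dots,\xi_{p+1}]|^2$. So $B$, like $\Gamma$, is controlled by Fr\'echet derivatives of the model on function space, and no decay rate of the prior spectrum is needed.

For an example of uniform mixing, let $\f$ be a linear map composed with a diffeomorphism $\Phi$ of $\R^d$. Suppose that $\Phi^{-1}$ is Lipschitz and that $\Phi_\#\gamma$ has density between $1/c$ and $c$ relative to $\gamma$. Each $\Phi_\#\pi_j$ is then a bounded perturbation of a Gaussian with covariance at most $I$. Thus \eqref{eq:wpi} holds with $\kappa=c^2\mathrm{Lip}(\Phi^{-1})^2$ for all data and noise levels, although the posterior concentrates on a curved surface.
\end{remark}

\section{Optimal cost without a mixing assumption}\label{sec:minimax}

Given $1=e_0\ge e_1\ge\cdots$, consider all continuous models, in all dimensions $d$ and $n$, with
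\begin{equation}\label{eq:class}
\Big\|\sum_{j>p}\f_j\Big\|_\gamma\le e_p\qquad\text{for all }p\ge0 .
\end{equation}
Let $N(\sigma)$ be the least $N$ such that, for every $d$ and $n$, some randomized adaptive algorithm of cost at most $N$ has error at most $1/10$ on all these models. The choice $e_p=(1+p)^{-s/2}$ covers the unit ball of the Gaussian Sobolev space of order $s$.

\begin{thm}[Minimax cost]\label{thm:minimax}
Fix $s>0$. There are $c,C>0$, depending only on $s$, such that the following hold for all small $\sigma$.
\begin{enumerate}
\item[(a)] If $e_p=(1+p)^{-s/2}$, then
\[
c\,\sigma^{-\frac2{s+1}}\log^{-\frac1{s+1}}(1/\sigma)\le\log N(\sigma)\le C\,\sigma^{-\frac2{s+1}}\log^{\frac s{s+1}}(1/\sigma).
\]
\item[(b)] If $e_p=\exp(-p^s)$, then $c\log^{1+1/s}(1/\sigma)\le\log N(\sigma)\le C\log^{1+1/s}(1/\sigma)$.
\end{enumerate}
The upper bounds are attained with two parallel batches of model runs.
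\end{thm}

The algorithm uses one slice with $h=1$. The first batch fits a polynomial, and the second corrects it with the true model. Both matter for the exponent in (a): a polynomial accurate to the noise level would need degree $\sigma^{-2/s}$. The hard models in (b) have $n\le1/\sigma$, and each of their derivatives is bounded in $L^2(\gamma)$ uniformly in $\sigma$. So the mixing assumption cannot be removed from Theorem~\ref{thm:poly}. Minimax rates in fixed dimension are studied in \cite{HB}, and for worst-case Lipschitz log-likelihoods in \cite{Vence}.

\section{Conclusions}

A local approximation need only be accurate on a random slice, whose dimension is set by the information in the data. This gives an exact sampler that keeps pace with the Langevin diffusion at small noise, with a number of black-box runs independent of the parameter dimension.

Some limitations remain. Exactness holds for all data, but the cost bounds average over data from the model. The power of $n$ in Theorem~\ref{thm:main} is large and has not been optimized, and the method has not been tested numerically. We do not know whether the factor $\sigma^{-2/p}$ in Theorem~\ref{thm:poly} is needed, and a logarithmic gap remains in the exponent in Theorem~\ref{thm:minimax}(a).

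\appendix
\section{Complete algorithm description}

\begin{algorithm}[ht]
\caption{Tempered local approximation MCMC on random slices}\label{alg:full}
\begin{algorithmic}[1]
\State Generate $\dd_1,\dots,\dd_J$ by \eqref{eq:ladder}, and draw $\theta\sim\gamma$.
\For{$j=J-1,\dots,0$}
\State Apply Algorithm~\ref{alg:step}, with data $\dd_j$ and noise level $\sigma_j$, for $T=\lceil(2\kappa/h)\log(1/\tau)\rceil$ steps.
\EndFor
\State \textbf{return} $\theta$.
\end{algorithmic}
\end{algorithm}

The parameters $D,k,M,j_*$ are computed once, from the final noise level $\sigma$. For the Gauss--Newton proposal take
\[
\delta=\Big(\frac{\sigma\epsilon}{3n\kappa\bar\Gamma}\Big)^{C_\alpha},\qquad \Gamma_0=\bar\Gamma\Big(\frac{2\cdot10^6\kappa\bar\Gamma^2k^3}{\tau}\Big)^{1/(\alpha-2)},\qquad h=\frac{1}{10^6\,\Gamma_0^2k^3},
\]
where $C_\alpha$ is large enough that $20\delta\le\tau h/\kappa$. A constant depending only on $\alpha$ suffices, because $k$ depends polylogarithmically on $1/\delta$. For the polynomial proposal take
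\[
h=\Big(\frac{\sigma^2\tau}{2\kappa B^2}\Big)^{1/p},\qquad\delta=\frac{\tau h}{14\kappa}.
\]

\section{Proofs of the main results}

Throughout, $C$ denotes an absolute constant and $\av F=\int F(\Xi u)\,\nu(du)$. The symbols $\E_0,\P_0,\Var_0$ refer to a standard Gaussian $\Xi$, so that $\E_0\av F=\gamma(F)$. Since $\log t-1+1/t\ge0$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\mu\Big(\frac{d\mu}{dq}>W\Big)\le\frac{\KL(\mu\|q)}{\log W-1}\qquad(W>e)
\end{equation}
for any probability measures $\mu\ll q$. Comparing the law of $\dd$ given $\theta^\dagger$ with $\mathcal N(\gamma(\f),\sigma^2I)$ bounds the mutual information:
\begin{equation}\label{eq:info}
\E\,\KL(\pi\|\gamma)\le1/(2\sigma^2).
\end{equation}

\begin{lemma}\label{lem:slice}
Let $D\ge1$, $r\in\mathbb N$ and $k\ge r\lceil3D^2\rceil$. If $0\le L\le e^D$ and $\gamma(L)\le1$, then for bounded $\varphi$ and $t>0$,
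\[
\Var_0\av{L\varphi}\le\frac4r\,\gamma(L\varphi^2),\qquad \P_0\big(\av L\le\gamma(L)-t\big)\le e^{-rt^2/8}.
\]
\end{lemma}

\begin{proof}
First let $k=k_0=\lceil3D^2\rceil$. For unit vectors $u,u'$, the standard Gaussians $\Xi u$ and $\Xi u'$ have correlation $\rho=u^\top u'$. Nelson's hypercontractive inequality \cite{Nelson} states that $\E_0F(\Xi u)F(\Xi u')\le\|F\|_{L^{1+|\rho|}(\gamma)}^2$. For $F=L\varphi$, H\"older's inequality gives
\[
\gamma(|F|^{1+|\rho|})\le e^{D|\rho|}\gamma(L|\varphi|^{1+|\rho|})\le e^{D|\rho|}\gamma(L\varphi^2)^{(1+|\rho|)/2}.
\]
For independent uniform $u,u'$ we have $\E e^{\lambda\rho}\le e^{\lambda^2/2k_0}$. Therefore
\begin{equation}\label{eq:second}
\E_0\av{L\varphi}^2\le\gamma(L\varphi^2)\,\E e^{2D|\rho|}\le2e^{2/3}\gamma(L\varphi^2)\le4\gamma(L\varphi^2).
\end{equation}

For general $k$ we use Hoeffding's blocking device for $U$-statistics \cite{Hoeffding}. Let $O$ be an independent Haar orthogonal $k\times k$ matrix. Split the first $rk_0$ columns of $\Xi O$ into $r$ blocks, and let $Y_i$ be the slice average of $F$ for block $i$. The $Y_i$ are i.i.d., and $\E[Y_i\mid\Xi]=\av F$. By Jensen's inequality, $\av F$ is dominated by $r^{-1}\sum_iY_i$ in convex order. With \eqref{eq:second}, this gives the variance bound. For $F=L$ we have $Y_i\ge0$ and $\E Y_i^2\le4$, so $\E e^{-\lambda Y_i}\le\exp(-\lambda\gamma(L)+2\lambda^2)$ for $\lambda>0$. Chernoff's bound with $\lambda=t/4$ finishes the proof.
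\end{proof}

\begin{lemma}\label{lem:imh}
Let $S$ be the independence Metropolis kernel with target $\mu$ and proposal $q$. If $W\ge1$ and $\lambda\in\{\mu,q\}$, then
\[
\int\|S^M(u,\cdot)-\mu\|_{\TV}\,\lambda(du)\le2\mu(\varrho>W)+e^{-M/2W}.
\]
\end{lemma}

\begin{proof}
This is the usual monotone coupling. We may assume $a=\mu(\varrho>W)\le1/2$. Start one chain from $u\sim\lambda$ and another, independently, from $\mu$, and give them the same proposals and uniform variables. Both initial weights are at most $W$ with probability at least $1-2a$. The chain with the larger initial weight keeps the larger weight until it first accepts. At that moment both chains accept and coalesce. Its acceptance probability is at least $\int\min(1,\varrho/W)\,dq\ge(1-a)/W\ge1/2W$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:comp}.}
If $\theta\sim\gamma$, then $y,\Xi,u$ are independent, with $y$ and $\Xi$ standard Gaussian and $u\sim\nu$. If $\theta\sim\pi$, their joint law has density $(d\pi/d\gamma)(\theta(u))$ relative to this one. So given $\dd$, $y$, $\Xi$ and the randomness in Line 3, the point $u$ has law $\mu$. Consequently $\int\varphi\,K\psi\,d\pi$ is an average of the forms $\int(\varphi\circ\theta)\,S^M(\psi\circ\theta)\,d\mu$. These are symmetric, and positive semidefinite because $M$ is even.

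If $\cE_K(\varphi)=0$, then $\varphi(\theta(u))=\varphi(\theta(u'))$ for almost all $y,\Xi,u,u'$, since $\nu\ll S^M(u,\cdot)$. For $u'\ne\pm u$ the pair $(\theta(u),\theta(u'))$ has a positive density on $\R^{2d}$, so $\varphi$ is constant. The spectral theorem gives $K^t\varphi\to\pi(\varphi)$ in $L^2(\pi)$, and hence in $L^1(\pi)$ for integrable $\varphi$. This proves (a).

For (b), fix $\dd$ and write $\varphi$ for $\varphi(\theta)$. Lemma~\ref{lem:imh} gives
\begin{equation}\label{eq:c1}
\cE_K(\varphi)\ge\E\Var(\varphi\mid y,\Xi)-\P(\varrho(u)>15\mid\dd)-\delta/2,
\end{equation}
while $\cE_{P_h}(\varphi)=\E\Var(\varphi\mid y)$. Fix $y$ as well. Let $L$ be the conditional density of $x$ relative to $\gamma$, and let $\bar\varphi=\varphi-\E[\varphi\mid y]$, viewed as a function of $x$. Write $L=L'+L''$ with $L'=L\mathbf 1_{L\le e^D}$, and put $a=\gamma(L'')$. Since $\Xi$ has conditional density $\av L$, we have the identity in
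\begin{equation}\label{eq:c2}
\Var(\varphi\mid y)-\E[\Var(\varphi\mid y,\Xi)\mid y]=\E_0\frac{\av{L\bar\varphi}^2}{\av L}\le\tfrac12\Var(\varphi\mid y)+2a+\delta .
\end{equation}
The inequality is trivial if $a>1/4$. Otherwise, Cauchy--Schwarz and $|\bar\varphi|\le1$ give
\[
\frac{\av{L\bar\varphi}^2}{\av L}\le\frac{\av{L'\bar\varphi}^2}{\av{L'}}+\frac{\av{L''\bar\varphi}^2}{\av{L''}}\le2\av{L'\bar\varphi}^2+\mathbf 1_{\av{L'}\le1/2}+\av{L''}.
\]
Apply Lemma~\ref{lem:slice} to $L'$ with $r=\lceil128\log(1/\delta)\rceil$ and $t=1/4$, and note that $|\gamma(L'\bar\varphi)|=|\gamma(L''\bar\varphi)|\le a$. The right side has mean at most $(8/r)\Var(\varphi\mid y)+2a^2+\delta+a$, which proves \eqref{eq:c2}.

It remains to show that $\E a\le2\delta$. Under the stationary law, $\E a=\P(L(x)>e^D)$ and $L(x)=p(\dd\mid\theta)/p(\dd\mid y)$, where $p$ denotes a conditional density of $\dd$. Let $p_0$ be the density of $\mathcal N(\gamma(\f),\delta^{-1}\max(1,\sigma^2)I)$. By Markov's inequality, each of the events
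\[
\frac{p_0(\dd)}{p(\dd\mid y)}\le\frac1\delta,\qquad\frac{\delta\,|\dd-\gamma(\f)|^2}{2\max(1,\sigma^2)}\le n
\]
has probability at least $1-\delta$. On both,
\[
\log L(x)\le n\log\frac{\max(1,1/\sigma)}{\sqrt\delta}+n+\log\frac1\delta\le D .
\]
Combining this with \eqref{eq:c1} and \eqref{eq:c2} proves (b). The argument remains valid if the noise level is increased while $D,k,M$ stay fixed. \qed

\paragraph{Proof of Proposition~\ref{prop:gn}.}
Under the stationary law, $y,\Xi,u,\eta$ are independent and $\dd=\g(u)+\sigma\eta$. Put $R^2=2D$. By taking $C_0$ large we may assume that $R^4/k$ is smaller than any given absolute constant.

\emph{Step 1: the model is nearly linear on the slice.} Let $\lambda_0=s_n(\nabla\f(y))$, and let $\mathcal G$ be the event that
\[
\Gamma(y)\le\Gamma_0,\quad \|y\|\le8\sqrt k,\quad\sup_{|z|\le1}\|\Xi z\|\le8\sqrt k,\quad s_n(\nabla\f(y)\Xi)\ge\frac{\lambda_0\sqrt k}2,\quad\int|\g-\gamma(\f)|^2d\nu\le\frac1\delta.
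\]
The normalization of the seminorm implies $\|a\|\le|a|$, so $\gamma(\|\theta\|>1+t)\le e^{-t^2/2}$ by Gaussian concentration. With $t=3\sqrt k$ and a $1/2$-net of size $5^k$, the second and third conditions each fail with probability at most $e^{-k}$. A standard Gaussian $n\times k$ matrix has $s_n\ge\sqrt k-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \cite{DS}. So the fourth condition fails with probability at most $e^{-k/32}$. The fifth fails with probability at most $\delta$.

Work on $\mathcal G$ and let $|z|\le1$. Then $\|\theta(z)-y\|\le16\sqrt{hk}\le1$. With $\omega=\Gamma_0\lambda_0hk$, it follows that
\[
\|\nabla^2\g(z)\|_{\mathrm{op}}\le64\omega,\qquad\|\nabla\g(0)-\sqrt h\,\nabla\f(y)\Xi\|_{\mathrm{op}}\le128\omega .
\]
Each column of $A-\nabla\g(0)$ has length at most $32\omega/\sqrt k$, so $\|A-\nabla\g(0)\|_{\mathrm{op}}\le32\omega$. Hence $\|\nabla\g(z)-A\|_{\mathrm{op}}\le96\omega$ and $\lambda:=s_n(A)\ge\lambda_0\sqrt{hk}/2-160\omega$. Since $\omega=10^{-3}\lambda_0\sqrt{hk}/k$,
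\begin{equation}\label{eq:lip}
\rr(z):=\g(z)-\g(0)-Az\quad\text{is $(\lambda/k)$-Lipschitz on the unit ball, and }|\rr|\le\lambda/k\text{ there}.
\end{equation}
The standard deviation of $\g$ under $\nu$ is therefore at least $\lambda/\sqrt k-\lambda/k$, which gives $\lambda\le2\sqrt{k/\delta}$. For $w,w'\in V$ of length at most $1/2$ we have $|u(w,v)-u(w',v)|\le2|w-w'|$ and $\lambda|w-w'|\le\sigma|w-w'|_H$. Thus
\begin{equation}\label{eq:contract}
\sigma^{-1}|\rr(u(w,v))-\rr(u(w',v))|\le(2/k)\,|w-w'|_H .
\end{equation}

\emph{Step 2: the current point fits the data.} Define
\[
\Psi(w,v)=k|w|^2+|\g(u(w,v))-\dd|^2/\sigma^2,\qquad U=\{\Psi\le3R^2\}.
\]
The subspace $V$ is independent of the current point $u$. So $k|w|^2$ has the form $k\chi_n^2/\chi_k^2$ at that point, and the second term of $\Psi$ equals $|\eta|^2$. We have $\P(\chi_n^2>2n+3t)\le e^{-t}$ and $\P(\chi_k^2<k/2)\le e^{-k/16}$, and also $R^2\ge2n+3\log(1/\delta)$. Hence $\P(u\notin U)\le2\delta+e^{-k/16}$. It now suffices to prove that on $\mathcal G$ we have $\varrho\le15$ throughout $U$. We may assume $U\ne\emptyset$.

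\emph{Step 3: the iteration converges for every $v$.} For $z\in\R^n$ let $|z|_*^2=z^\top(AA^\top/k+\sigma^2I)^{-1}z$. Completing the square gives
\begin{equation}\label{eq:square}
k|w|^2+|Aw-z|^2/\sigma^2=|w-\sigma^{-2}H^{-1}A^\top z|_H^2+|z|_*^2 .
\end{equation}
By \eqref{eq:lip}, $|\rr|_*\le k^{-1/2}$. Put $\beta=|\dd-\g(0)|_*$. Applying \eqref{eq:square} at a point of $U$, with $z=\dd-\g(0)-\rr$, gives $\beta\le\sqrt3R+k^{-1/2}\le2R$.

Now fix any $v$. The iteration \eqref{eq:gn} reads $w_{j+1}=\sigma^{-2}H^{-1}A^\top z_j$, with $z_j=\dd-\g(0)-\rr(u(w_j,v))$. By \eqref{eq:square} and induction, $\sqrt k\,|w_{j+1}|\le|z_j|_*\le3R$, so all iterates have length at most $1/2$. Since $A^\top A\preceq\sigma^2H$, we have $|w_{j+1}-w_j|_H\le|z_j-z_{j-1}|/\sigma$. For $j=1$ this is at most $2\lambda/k\sigma\le1/\sigma\delta$. By \eqref{eq:contract} it shrinks by a factor $2/k\le1/e$ at each later step. Hence $|\hat w-w_{j_*-1}|_H\le1$.

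\emph{Step 4: the weight is nearly constant.} Use \eqref{eq:square} with $z=z_{j_*-1}$, and then \eqref{eq:contract} and the triangle inequality. For $|w|\le1/2$ this gives
\begin{equation}\label{eq:close}
\Big|\sqrt{\Psi(w,v)}-\sqrt{|w-\hat w(v)|_H^2+\beta^2}\Big|\le k^{-1/2}+\frac2k\big(|w-\hat w(v)|_H+1\big).
\end{equation}
In particular $U\subset U':=\{|w-\hat w(v)|_H\le2R\}$. On $U'$ we have $|w|\le5R/\sqrt k$. By \eqref{eq:close} and Taylor expansion, on $U'$,
\[
\big|\Psi-|w-\hat w|_H^2-\beta^2\big|\le\frac{CR}{\sqrt k}\le1,\qquad\big|(k-n-2)\log(1-|w|^2)+k|w|^2\big|\le\frac{CR^4}k\le1 .
\]
As $\beta$ does not depend on $(w,v)$, formula \eqref{eq:weight} shows that $\varrho$ varies by a factor of at most $e^2$ on $U'$. Also $q(U')=\P(\chi_n^2\le4R^2)\ge1/2$ and $\int\varrho\,dq=1$, so $\inf_{U'}\varrho\le2$. Thus $\varrho\le2e^2<15$ on $U'$. This proof too remains valid at larger noise levels with the same parameters. \qed

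\paragraph{Proof of Proposition~\ref{prop:poly}.}
The least squares argument follows \cite{CDL}. Let $\mathcal P$ be the space of polynomials of degree at most $p$ on the sphere, of dimension $m'\le m$. By rotation invariance, the squares of an orthonormal basis of $\mathcal P$ sum to $m'$ everywhere. By the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}, the empirical Gram matrix of $N$ points has an eigenvalue below $1/2$ with probability at most $m'(2/e)^{N/2m'}$. For our $N$ this is at most $\delta$. Let $\mathcal G$ be the complementary event.

Let $\mathbf e$ be $\g$ minus its $L^2(\nu)$ projection onto $\mathcal P^n$. On $\mathcal G$, the least squares fit of $\mathbf e$ has squared $L^2(\nu)$ norm at most twice the empirical mean of $|\mathbf e|^2$. Hence
\[
\E\big[\mathbf 1_{\mathcal G}\|\g-\tilde\g\|_{L^2(\nu)}^2\big]\le3\,\E\|\mathbf e\|_{L^2(\nu)}^2 .
\]
Let $\f^y(x)=\f(\sqrt{1-h}\,y+\sqrt h\,x)$. Its Hermite truncation at degree $p$, composed with $\Xi$, lies in $\mathcal P^n$, and $\Xi u\sim\gamma$. So $\E\|\mathbf e\|^2_{L^2(\nu)}\le\sum_{i>p}\E\|\f_i^y\|_\gamma^2$. Computing $\E\,\f^y(x)^\top\f^y(x')$ in two ways, for $x,x'$ with correlation $t\in[0,1]$, gives
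\[
\sum_it^i\,\E\|\f_i^y\|_\gamma^2=\sum_j(1-h+ht)^j\|\f_j\|_\gamma^2 .
\]
Comparing coefficients shows that $\sum_{i>p}\E\|\f_i^y\|_\gamma^2=E_{h,p}$.

Now condition on $y$, $\Xi$ and the design. Under the stationary law, $u\sim\nu$ and $\dd=\g(u)+\sigma\eta$. The measures $\mu$ and $q$ are the posteriors of $u$ under the models $\g$ and $\tilde\g$. By the chain rule, the conditional mean of $\KL(\mu\|q)$ is at most $\|\g-\tilde\g\|_{L^2(\nu)}^2/2\sigma^2$. The bound on $b(W)$ follows from \eqref{eq:markov}. The last claim follows from $\P(\mathrm{Bin}(j,h)>p)\le\binom j{p+1}h^{p+1}$ and $(p+1)!\sum_j\binom j{p+1}\|\f_j\|_\gamma^2=\int\|\nabla^{p+1}\f\|_{\mathrm{HS}}^2\,d\gamma$. \qed

\paragraph{Proof of Theorems~\ref{thm:main} and \ref{thm:poly}.}
Each pair $(\theta^\dagger,\dd_j)$ follows \eqref{eq:model} with noise level $\sigma_j$, so the results above apply at every level. Let $K_j$ and $\Delta_j$ be the corresponding kernel and remainder. For the Gauss--Newton proposal, Markov's inequality gives $\gamma(\Gamma>\Gamma_0)\le\tau h/2\kappa$. For the polynomial proposal, $b(15)\le\delta+B^2h^{p+1}/\sigma^2=\delta+\tau h/2\kappa$. In both cases
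\begin{equation}\label{eq:Delta}
\E\Delta_j\le\tau h/\kappa .
\end{equation}

\emph{Step 1: the ideal kernel.} Suppose that $\pi_j$ satisfies \eqref{eq:wpi}. We adapt the heat flow argument of \cite{CCSW}. Let $\theta\sim\pi_j$ and $\zeta\sim\gamma$, and let $p_t$ be the density of $\theta+\sqrt t\,\zeta$. Decomposing the variance conditionally on $\theta$ and using the Gaussian Poincar\'e inequality shows that $p_t$ satisfies \eqref{eq:wpi} with $\kappa+t$ in place of $\kappa$.

For measurable $\varphi$ with values in $[0,1]$, put $\varphi_t(z)=\E[\varphi(\theta)\mid\theta+\sqrt t\,\zeta=z]$ and $v(t)=\Var_{p_t}(\varphi_t)$. Both $p_t$ and $\varphi_tp_t$ solve the heat equation, and integration by parts gives
\[
v'(t)=-\int|\nabla\varphi_t|^2p_t\le-\frac{v(t)-\tau}{\kappa+t}.
\]
So $v(t)-\tau\le\frac\kappa{\kappa+t}(\Var\varphi-\tau)$. At $t=h/(1-h)$ we have $\cE_{P_h}(\varphi)=\Var\varphi-v(t)\ge0$ and $t/(\kappa+t)\ge h/\kappa$. Therefore $\cE_{P_h}(\varphi)\ge(h/\kappa)(\Var\varphi-\tau)$.

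\emph{Step 2: the slice kernel.} Since $K_j$ is positive semidefinite, Theorem~\ref{thm:comp} and Step 1 give
\[
\Var(K_j\varphi)\le\Var\varphi-\cE_{K_j}(\varphi)\le\Var\varphi-\frac h{2\kappa}(\Var\varphi-\tau)+\Delta_j .
\]
The function $K_j\varphi$ again takes values in $[0,1]$. Iterating,
\begin{equation}\label{eq:decay}
\Var_{\pi_j}(K_j^T\varphi)\le2\tau+2\kappa\Delta_j/h .
\end{equation}

\emph{Step 3: consecutive levels overlap.} Let $\psi=d\pi_{j+1}/d\pi_j$ and $a=1/16n$. Given $\theta^\dagger=\theta$ and $\dd_{j+1}$, the vector $\dd_j$ has the Gaussian density $p_\theta$ with mean $(\dd_{j+1}+a\f(\theta))/(1+a)$ and covariance $a\sigma_j^2I/(1+a)$. With $\bar p=\int p_\theta\,\pi_{j+1}(d\theta)$, Bayes' rule gives $\psi(\theta)=\bar p(\dd_j)/p_\theta(\dd_j)$. Let $\theta,\theta'$ be conditionally independent draws from $\pi_{j+1}$. Jensen's inequality gives
\[
\E\,\pi_j(\psi^2)=\E\int\frac{\bar p^2}{p_{\theta'}}\le\E\int\frac{p_\theta^2}{p_{\theta'}}=\E\exp\frac{a|\f(\theta)-\f(\theta')|^2}{\sigma_{j+1}^2}\le\E e^{4a|\eta|^2}=\Big(1-\frac1{2n}\Big)^{-n/2}\le2 .
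\]
The second inequality is Cauchy--Schwarz, since $(\dd_{j+1}-\f(\theta))/\sigma_{j+1}$ and its counterpart for $\theta'$ are each standard Gaussian.

\emph{Step 4: the total error.} Put $\varphi=\min(1,\tau^{1/4}\psi)$. By reversibility,
\[
\|\pi_{j+1}K_j^T-\pi_j\|_{\TV}\le\pi_j\big((\psi-\tau^{-1/4})_+\big)+\tfrac12\tau^{-1/4}\Var_{\pi_j}(K_j^T\varphi)^{1/2}.
\]
Take expectations on the event in Definition~\ref{def:mix}. Step 3 bounds the first term by $2\tau^{1/4}$, and \eqref{eq:Delta}--\eqref{eq:decay} bound the second by $\tau^{1/4}$. By \eqref{eq:info} and Pinsker's inequality, $\E\|\gamma-\pi_J\|_{\TV}\le1/2\sigma_J\le\epsilon/2$. Markov kernels contract total variation, so the errors of the levels add. Averaging over $\dd_1,\dots,\dd_J$ can only reduce the distance to $\pi$. The error is thus at most $\epsilon+\epsilon/2+3J\tau^{1/4}=2\epsilon$.

There are $JT=\tilde O(n\kappa/h)$ steps, and $k=\tilde O(n^2)$. A step costs $O(k)$ runs with the Gauss--Newton proposal and $\tilde O(k^p)$ with the polynomial proposal. Substituting $h$ gives the stated costs. A Gauss--Newton step takes $O(dk^2+kn^2)$ arithmetic operations. \qed

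\paragraph{Proof of Theorem~\ref{thm:minimax}: upper bounds.}
Take $h=1$. Draw a standard Gaussian $\Xi$ and build the polynomial proposal. Start the independence sampler from $q$, run $M$ steps, and return $\Xi u'$.

Let $L=d\pi/d\gamma$. Under the stationary law, $\Xi$ has density $\av L$ given $\dd$, and $\Xi u$ with $u\sim\mu$ has law $\pi$. By Lemma~\ref{lem:imh}, the error is therefore at most
\[
\tfrac12\E\,\E_0|\av L-1|+2b(W)+e^{-M/2W}.
\]
Take $D=1+50/\sigma^2$ and $k=10^4\lceil3D^2\rceil$, and split $L$ at $e^D$. By Lemma~\ref{lem:slice}, \eqref{eq:markov} and \eqref{eq:info}, the first term is at most $0.02$. Take $\delta=0.01$, $\log W=2+150e_p^2/\sigma^2$ and $M=\lceil10W\rceil$. Since $E_{1,p}\le e_p^2$, Proposition~\ref{prop:poly} gives $b(W)\le0.02$, and the error is below $1/10$. So for every $p\ge1$ and $\sigma\le1/2$,
\[
\log N(\sigma)\le C\big(p\log(1/\sigma)+e_p^2/\sigma^2\big).
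\]
Choose $p=\lceil(\sigma^2\log(1/\sigma))^{-1/(s+1)}\rceil$ for (a) and $p=\lceil\log^{1/s}(1/\sigma)\rceil$ for (b). \qed

\paragraph{Proof of Theorem~\ref{thm:minimax}: lower bounds.}
We construct a random model that determines $\theta^\dagger$ but is hard to invert. Step 3 is in the spirit of lower bounds for adaptive sensing \cite{ACD}.

\emph{Step 1: the model.} Let $l\ge1$ and $d\ge l+2$. Let $Y_1,\dots,Y_m$ be an orthonormal basis of the spherical harmonics of degree $l$, for the uniform law on $S^{d-1}$. Multilinear monomials are harmonic, so $m\ge\binom dl$. Put $\phi(\theta)=m^{-1/2}(Y_i(\theta/|\theta|))_{i\le m}$. Then $|\phi|=1$, $\gamma(\phi\phi^\top)=I/m$, and
\[
\int\|\nabla\phi\|_{\mathrm{HS}}^2\,d\gamma=\frac{l(l+d-2)}{d-2}\le2l .
\]
Hence the projection of $\phi$ onto polynomials of degree at most $2000l$ has squared error at most $10^{-3}$. Harmonics of different degrees are orthogonal, so this projection equals $\psi\phi$ for a scalar radial function $\psi$. Thus $\|\psi\|_\gamma\le1$ and $\gamma(|\psi-1|>1/2)\le0.004$.

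Let $n=\lceil C_1d\log(l+1)\rceil$ with $C_1$ a large absolute constant, let $G\in\R^{n\times m}$ be standard Gaussian, and set
\[
\f(\theta)=17\sigma\,\psi(\theta)\,G\phi(\theta).
\]
With probability at least $0.99$ we have $\|\f\|_\gamma\le34\sigma\sqrt n$. In that case $\f$ satisfies \eqref{eq:class}, provided that
\begin{equation}\label{eq:fit}
34\sigma\sqrt n\le e_{2000l}.
\end{equation}
Assume \eqref{eq:fit}, and consider an algorithm with cost $N\ge1$, error at most $1/10$ on the class, and output $X$. We show that $N>m/50n$. Write $\phi^\dagger=\phi(\theta^\dagger)$.

\emph{Step 2: a posterior draw locates $\theta^\dagger$.} By isotropy, the derivative of $\phi$ along any unit tangent vector of $S^{d-1}$ has squared length $l(l+d-2)/(d-1)\le2l$. Dudley's entropy bound then shows that the set $\mathcal T=\{t\phi(\theta)-t'\phi(\theta'):\theta,\theta'\ne0,\ t,t'\in[\frac12,\frac32]\}$ has Gaussian width at most $C\sqrt{d\log(l+1)}$. The matrix deviation inequality \cite[Theorem 9.1.1]{Vershynin} bounds $\E\sup_{z\in\mathcal T}\big||Gz|-\sqrt n|z|\big|$ by a constant times this width. So with probability at least $0.99$, $|Gz|\ge\sqrt n(|z|-1/4)$ on $\mathcal T$.

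Let $\theta'$ be an exact posterior draw. Then $(G,\dd,\theta')$ and $(G,\dd,\theta^\dagger)$ have the same law. With probability at least $0.98$, both points satisfy $\psi\in[\frac12,\frac32]$ and $|\f-\dd|\le2\sigma\sqrt n$. Suppose that all these events hold and that $\phi(\theta')^\top\phi^\dagger\le1/2$. Then the corresponding $z\in\mathcal T$ has $|z|\ge1/2$, so $|\f(\theta')-\f(\theta^\dagger)|\ge17\sigma\sqrt n/4>4\sigma\sqrt n$, a contradiction. Both $X$ and $\theta'$ are independent of $\theta^\dagger$ given $(G,\dd)$, so
\begin{equation}\label{eq:hit}
\P\big(\phi(X)^\top\phi^\dagger>1/2\big)\ge0.97-0.01-0.1=0.86 .
\end{equation}

\emph{Step 3: few evaluations cannot locate $\theta^\dagger$.} Suppose that $\varepsilon:=nN/m\le1/50$. Give the algorithm the stronger oracle $v\mapsto Gv$, and fix its internal randomness. We may assume that its queries $v_1,\dots,v_N$ are orthonormal. Let $z_i=Gv_i$.

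Let $\mathbb Q$ be the law under which $G$ is independent of $(\theta^\dagger,\dd)$, with the same marginals as before. Put $a=17\sigma\psi(\theta^\dagger)$ and $\xi=\dd/\sqrt{a^2+\sigma^2}$. Under $\mathbb Q$, the vectors $\xi,z_1,\dots,z_N$ are independent standard Gaussians, and the direction of $\theta^\dagger$ is independent of $(|\theta^\dagger|,\dd,G)$. The event in \eqref{eq:hit} therefore has $\mathbb Q$-probability at most $4/m\le0.08$. Define
\[
t=\sum_i(v_i^\top\phi^\dagger)^2,\qquad\bar z=\sum_i(v_i^\top\phi^\dagger)z_i,\qquad c=\frac a{\sqrt{a^2+\sigma^2}} .
\]
Under $\mathbb Q$, the variable $t$ has mean $N/m$, and each of $t|\xi|^2$, $|\bar z|^2$ and $(\xi^\top\bar z)^2$ has mean $\varepsilon$.

We have $d\P/d\mathbb Q=p(\dd\mid\theta^\dagger,G)/p(\dd\mid\theta^\dagger)$. Under $\mathbb Q$, the conditional law of $G\phi^\dagger$ given $(\theta^\dagger,\dd,z_1,\dots,z_N)$ is $\mathcal N(\bar z,(1-t)I)$. So the likelihood ratio of these variables is
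\[
\Lambda=(1-c^2t)^{-n/2}\exp\Big(\frac{|\xi|^2}2-\frac{|\xi-c\bar z|^2}{2(1-c^2t)}\Big).
\]
When $t\le1/2$, we have $-\log\Lambda\le t|\xi|^2+2|\xi^\top\bar z|+|\bar z|^2$. Also $\mathbb Q(t>1/2)\le2\varepsilon$. The total variation distance between the two laws of these variables is thus $\E_{\mathbb Q}(1-\Lambda)_+\le4\varepsilon+2\sqrt\varepsilon<0.37$. The probability in \eqref{eq:hit} is then at most $0.45$, a contradiction. Hence $N(\sigma)\ge\binom dl/50n$ whenever \eqref{eq:fit} holds.

\emph{Step 4: parameters.} For (a), take $l=\lfloor c_s(\sigma^2\log(1/\sigma))^{-1/(s+1)}\rfloor$ and $d=4l$. Then \eqref{eq:fit} holds for small $c_s$, and $\binom dl\ge4^l$. For (b), take $l=\lfloor(\frac12\log(1/\sigma))^{1/s}/2000\rfloor$ and $d=\lfloor\sigma^{-1/2}\rfloor$. Then $e_{2000l}\ge\sqrt\sigma$, so \eqref{eq:fit} holds for small $\sigma$, and $\binom dl\ge(d/l)^l$. In both cases $\log(50n)$ is of lower order than $\log\binom dl$. \qed

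\end{document}
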